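# Method of Reduction: A Sharp Step Bound without Faithful Convexity, and an Optimal Evaluation Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolkowicz's method of reduction finds the implicit equalities of a convex program in $n$ variables, with feasible set $S$, in at most $n+1-\dim S$ steps, provided these equalities are faithfully convex. We show that, with multipliers of maximal support, the same sharp bound holds for arbitrary finite convex constraints. It also holds for constraints that are convex with respect to a nice cone, such as the semidefinite cone.

For faithfully convex equalities, we then merge all the steps into one cutting-plane run. After normalization, the run needs a lower bound $\gamma$ on the slack attainable by each remaining constraint, and a point within distance $\gamma/(500n)$ of $S$. It finds the equality set and its cone of constancy exactly, from $O(n\log(2n/\gamma))$ first-order evaluations. This count is optimal up to a constant factor for $n\ge2$ and $\gamma\le 1/(108n)$. With logarithmic overhead, the equality set and $\dim S$ are still found exactly when the evaluations carry sufficiently small errors.

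**Key Words.** Equality set, facial reduction, singularity degree, cutting planes, oracle complexity, stability.

## 1. Introduction

Let $f^0,\dots,f^m:R^n\to R$ be convex, and suppose that the program

$$\text{(P)}\qquad \text{minimize } f^0(x),\quad\text{subject to } f^k(x)\le0,\quad k\in\mathcal P=\{1,\dots,m\},$$

has a nonempty feasible set $S$. The obstruction to Slater's condition is the set $\mathcal P^=$ of constraints that vanish throughout $S$. Theorem 4.1 of Wolkowicz (Ref. 1) assumes that these constraints are faithfully convex and that a point $\bar x\in S$ is given. It states that $\mathcal P^=$ and its cone of directions of constancy are found in at most

$$\min\{\operatorname{card}\mathcal P(\bar x),\ n+1-\dim S\}\tag{1}$$

steps, where $\mathcal P(\bar x)$ is the set of binding constraints. Each step requires the exact solution of a system involving entire subdifferentials. The process is described there as unstable.

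For general convex constraints, the algorithm of Abrams and Kerzner (Ref. 2) has the first bound in (1). Borwein and Wolkowicz (Ref. 3) extended the process to cone constraints, where it is known as facial reduction. Step bounds in terms of chains of faces appear in Refs. 4 and 5, and dimension bounds for affine semidefinite constraints go back to Sturm (Ref. 6). Wang and Pang (Ref. 7) treated convex quadratic systems. Yi, Li, and Pong (Ref. 8) recently extended their decomposition to general convex systems, with a different way of counting steps. They obtain error-bound exponents governed by $\min\{m,n\}$ for two faithfully convex classes. We know of no earlier proof of the second bound in (1) for arbitrary convex constraints.

On the numerical side, Ref. 9 gives a backward stable reduction for semidefinite programs, and Ref. 10 obtains their minimal face from the limit of one path. For polyhedra given by an oracle, exact dimension reduction rests on rationality (Ref. 11) or on a condition measure of the constraint matrix (Ref. 12). These results do not bound the number of evaluations needed to reduce a nonlinear program given by a black box.

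Section 2 collects notation and known facts. Section 3 removes faithful convexity from (1) and extends the dimension bound to nice cones. The difficulty is that many steps may now leave the dimension unchanged.

Sections 4 and 5 return to faithfully convex equalities. There the whole reduction is performed with $O(n\log(2n/\gamma))$ evaluations, whatever the number of steps in (1). One subgradient per constraint is used at each evaluation, the starting point may be slightly infeasible, and small evaluation errors are allowed. Unlike Ref. 1, this algorithm uses a Lipschitz bound and a slack bound $\gamma$. Section 6 proves a matching lower bound for small $\gamma$. It also shows that no deterministic evaluation bound exists without faithful convexity, or without a point near $S$.

The tools of Sections 4–6 are borrowed. Centers of gravity and shallow cuts come from Refs. 11, 13, and 14. The use of subgradients to test constancy comes from Ref. 15. The method of proof for the lower bound comes from Refs. 13 and 16. The additional observation is that, when a shallow cut fails to reduce volume, the constraint that produced it must belong to $\mathcal P^=$. The run therefore never has to be restarted.

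## 2. Preliminaries

Norms are Euclidean unless indicated, and $B_\rho$ is the closed ball of radius $\rho$ about $0$. The *equality set* is

$$\mathcal P^==\{k\in\mathcal P: f^k(x)=0\text{ for all }x\in S\}.$$

A vector $d$ is a *direction of constancy* of $f$ at $x$ if $f(x+\alpha d)=f(x)$ for all small $\alpha>0$.

A convex function is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. A finite convex function that is constant on a line is constant on every parallel line (Ref. 17, Corollary 8.6.1). Hence the directions of constancy of a faithfully convex $f^k$ form a subspace $D_k$ that does not depend on $x$. Every subgradient of $f^k$, at any point, is orthogonal to $D_k$. We write

$$D_E=\bigcap_{k\in E}D_k,\qquad D_\varnothing=R^n,\qquad D=D_{\mathcal P^=}.$$

**Lemma 2.1.** If $f^k$, $k\in\mathcal P^=$, are faithfully convex, then $S-S\subset D$ and $\dim D=\dim S$.

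**Proof.** These functions vanish on every segment in $S$, which gives the inclusion. By averaging, there is $\hat x\in S$ with $f^k(\hat x)<0$ for all $k\notin\mathcal P^=$. A neighborhood of $\hat x$ in $\hat x+D$ is then feasible. □

We use the following optimality condition (Ref. 17, Theorem 27.4).

**Theorem 2.1.** A finite convex function $h$ attains its minimum over a convex set $C$ at $\bar x\in C$ if and only if some $\phi\in\partial h(\bar x)$ satisfies $\phi\cdot(x-\bar x)\ge0$ for all $x\in C$.

For a set $F$, let $F^*=\{\lambda:\lambda\cdot u\ge0\text{ for all }u\in F\}$. A closed convex cone $K$ is *nice* if $F^*=K^*+F^\perp$ for every face $F$ of $K$. Polyhedral, second-order, and semidefinite cones are nice; see Ref. 4.

We also need two facts about convex bodies (Ref. 18, Theorem 4.1, and Ref. 14, Theorem 3).

**Theorem 2.2.** Suppose that the uniform distribution on a convex body $Q\subset R^n$ has mean $0$ and identity covariance. Then $Q\subset B_{n+1}$. Moreover, a halfspace containing a point of norm $\rho$ contains at least the fraction $1/e-\rho$ of the volume of $Q$.

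Let $Q$ be any convex body, with centroid $c$ and covariance $\Sigma$, and put $\|\phi\|_\Sigma=(\phi^t\Sigma\phi)^{1/2}$. A point $y$ and a matrix $M$ form an *admissible pair* for $Q$ if, for all $\phi$,

$$|\phi\cdot(y-c)|\le\|\phi\|_\Sigma/10,\qquad \|\phi\|_\Sigma\le\|M\phi\|\le2\|\phi\|_\Sigma .$$

For example, $(c,\Sigma^{1/2})$ is admissible.

**Lemma 2.2.** Let $(y,M)$ be admissible for $Q$.

(a) For all $x\in Q$ and all $\phi$, we have $|\phi\cdot(x-y)|\le(n+2)\|M\phi\|$.

(b) If $\phi\ne0$ and $b\le\|M\phi\|/20$, then $\{x\in Q:\phi\cdot(x-y)\le b\}$ has volume at most $\frac56\operatorname{vol}Q$.

**Proof.** Apply Theorem 2.2 to $\Sigma^{-1/2}(Q-c)$. It gives $|\phi\cdot(x-c)|\le(n+1)\|\phi\|_\Sigma$, and hence (a). The halfspace $\phi\cdot(x-y)\ge b$ contains the halfspace $\phi\cdot(x-c)\ge\|\phi\|_\Sigma/5$. The latter holds a volume fraction of at least $1/e-1/5>1/6$. □

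## 3. Calculating the Equality Set without Faithful Convexity

Let $K$ be a nice cone with nonempty interior in a Euclidean space $Y$. Let $g:R^n\to Y$ be *$K$-convex*, that is,

$$\alpha g(x)+(1-\alpha)g(x')-g(\alpha x+(1-\alpha)x')\in K,\qquad 0\le\alpha\le1.$$

Then $h_\lambda=\lambda\cdot g$ is a finite convex function for every $\lambda\in K^*$. Let $\Omega\subset R^n$ be convex. In this section only, the feasible set is

$$S=\{x\in\Omega:-g(x)\in K\},$$

and we fix $\bar x\in S$. Program (P) corresponds to $K=R^m_+$, $g=(f^1,\dots,f^m)$, and $\Omega=R^n$.

The following is the reduction of Refs. 2 and 3, with each step made as large as possible.

**Algorithm I**

*Initialization.* Let $F_0=K$ and $C_0=\Omega$.

*$i$th step, $i\ge1$.* Choose $\lambda^i$ in the relative interior of the convex cone

$$\Lambda_i=\{\lambda\in K^*:h_\lambda\ge0\text{ on }C_{i-1}\},$$

and set

$$F_i=K\cap(\lambda^i)^\perp,\qquad C_i=\{x\in\Omega:g(x)\in\operatorname{span}F_i\}.$$

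Stop if $F_i=F_{i-1}$. Otherwise, the step is called *reducing*.

A linear function that is nonnegative on $\Lambda_i$ and vanishes at a relative interior point vanishes on all of $\Lambda_i$. Therefore

$$F_i=K\cap\Lambda_i^\perp,\qquad \Lambda_i\subset F_i^\perp .\tag{2}$$

By induction, the cones $\Lambda_i$ increase, while the faces $F_i$ and the sets $C_i$ decrease. Also, $h_\lambda=0$ on $C_i$ for every $\lambda\in\Lambda_i$.

**Lemma 3.1.** For every $i$, the set $C_i$ is convex and contains $S$, we have $-g(S)\subset F_i$, and $g$ is $F_i$-convex on $C_i$.

**Proof.** This is clear for $i=0$. Assume it for $i-1$. If $x\in S$, then $0\le\lambda^i\cdot g(x)\le0$. So $-g(x)\in F_i$ and $x\in C_i$.

Let $x,x'\in C_i$, and let $w=\alpha x+(1-\alpha)x'\in C_{i-1}$ be a convex combination. The vector

$$u=\alpha g(x)+(1-\alpha)g(x')-g(w)\in K$$

satisfies $0\le\lambda^i\cdot u=-h_{\lambda^i}(w)\le0$. Thus $u\in F_i$, and so $g(w)\in\operatorname{span}F_i$. □

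Put $A_i=\operatorname{aff}C_i$ and $d_i=\dim A_i$. We call the index $i$ *saturated* if

$$\lambda\in K^*,\quad h_\lambda\ge0\text{ on }A_i\quad\Longrightarrow\quad\lambda\in F_i^\perp .$$

The next lemma implies that, between two reducing steps that preserve the dimension, some step lowers it by at least two.

**Lemma 3.2.** Suppose that step $i$ is reducing.

(a) If $d_i=d_{i-1}$, then $i$ is saturated.

(b) If $i-1$ is saturated, then $d_i\le d_{i-1}-1$. If, in addition, $d_i=d_{i-1}-1$, then $i$ is saturated.

**Proof.** (a) Here $A_i=A_{i-1}\supset C_{i-1}$. So any $\lambda\in K^*$ with $h_\lambda\ge0$ on $A_i$ lies in $\Lambda_i\subset F_i^\perp$.

(b) Write $h=h_{\lambda^i}$. The point $\bar x$ minimizes $h$ over $C_{i-1}$, with value $0$. Theorem 2.1 yields an affine function $u(x)=\phi\cdot(x-\bar x)$ such that

$$u\le h\text{ on }R^n,\qquad u\ge0\text{ on }C_{i-1}.\tag{3}$$

Since $h=0$ on $C_i$, the function $u$ vanishes on $C_i$, and hence on $A_i$.

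The step is reducing, so $\lambda^i\notin F_{i-1}^\perp$. Since $i-1$ is saturated, $h$ is negative somewhere on $A_{i-1}$. By (3), so is $u$. Hence $d_i<d_{i-1}$.

Now assume $d_i=d_{i-1}-1$, and let $\mu\in K^*$ satisfy $h_\mu\ge0$ on $A_i$. Feasibility of $\bar x$ gives $h_\mu(\bar x)=0$. By Theorem 2.1, there is an affine function $v\le h_\mu$ with $v(\bar x)=0$ and $v\ge0$ on $A_i$. Thus $v=0$ on $A_i$.

The set $A_i$ is a hyperplane in $A_{i-1}$, and it is defined there by $u=0$. Therefore $v=cu$ on $A_{i-1}$ for some $c\in R$. By (3),

$$h_\mu+|c|h\ge(c+|c|)u\ge0\quad\text{on }C_{i-1}.$$

Hence $\mu+|c|\lambda^i\in\Lambda_i\subset F_i^\perp$. Since $\lambda^i\in F_i^\perp$, we obtain $\mu\in F_i^\perp$. □

**Theorem 3.1.** Let $K$ be nice with nonempty interior, let $g$ be $K$-convex, let $\Omega$ be convex, and let $S\neq\varnothing$. Then Algorithm I stops after $t$ reducing steps, where

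$$t\le\min\{\dim K-\dim F_t,\ \dim\Omega+1-\dim S\}.$$

There is $\hat x\in S$ with $-g(\hat x)\in\operatorname{ri}F_t$. In particular, $F_t$ is the smallest face of $K$ containing $-g(S)$.

**Proof.** Each reducing step lowers the dimension of the face. This gives termination and the first bound.

Let $p_i=d_i$ if $i$ is saturated, and $p_i=d_i+1$ otherwise. Consider a reducing step $i$. If $i-1$ is not saturated, Lemma 3.2(a) gives $p_i\le d_{i-1}=p_{i-1}-1$. If $i-1$ is saturated, Lemma 3.2(b) gives $p_i\le d_{i-1}-1=p_{i-1}-1$. Consequently,

$$t\le p_0-p_t\le\dim\Omega+1-\dim S.$$

By Lemma 3.1, $g(C_t)+F_t$ is a convex subset of $\operatorname{span}F_t$. Suppose that it misses $-\operatorname{ri}F_t$. Separation within $\operatorname{span}F_t$ gives

$$0\ne y\in F_t^*\cap\operatorname{span}F_t,\qquad y\cdot g\ge0\text{ on }C_t .$$

Since $K$ is nice, $y=\lambda+w$ with $\lambda\in K^*$ and $w\in F_t^\perp$. Then $h_\lambda=y\cdot g$ on $C_t$. So

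$$\lambda\in\Lambda_{t+1}\subset F_{t+1}^\perp=F_t^\perp,$$

which forces $y=0$, a contradiction.

Thus some $\hat x\in C_t$ satisfies $-g(\hat x)\in F_t+\operatorname{ri}F_t=\operatorname{ri}F_t$. This point lies in $S$. □

For $K=R^m_+$, the face $F_i$ is determined by the support $E_i$ of $\lambda^i$, so any multiplier of maximal support will do. By Theorem 2.1 and the subdifferential sum rule, $\Lambda_i$ consists of the $\lambda\ge0$, supported in $\mathcal P(\bar x)$, for which

$$\sum_k\lambda_k\phi^k\in(C_{i-1}-\bar x)^*\quad\text{for some }\phi^k\in\partial f^k(\bar x).\tag{4}$$

When $C_{i-1}$ is affine, this is system (10) of Ref. 1, apart from normalization and the indices already found.

**Corollary 3.1.** Let $f^1,\dots,f^m$ be arbitrary finite convex functions, and let $\bar x$ be feasible for (P). Let $\Omega=\bar x+\mathcal R(A_0)$, where $A_0$ is an $n\times n_0$ matrix, and let $\bar{\mathcal P}^=$ be the equality set relative to $\Omega$. Using solutions of (4) of maximal support, we have $E_t=\bar{\mathcal P}^=$ after

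$$t\le\min\{\operatorname{card}\bar{\mathcal P}^=,\ n_0+1-\dim S\}$$

reducing steps. The cone generated by $C_t-\bar x$ is the set of common directions of constancy of these constraints at $\bar x$ within $\mathcal R(A_0)$.

**Proof.** Apply Theorem 3.1. The last assertion holds because $C_t=\{x\in\Omega:f^k(x)=0,\ k\in E_t\}$ is convex and contains $\bar x$. □

**Example 3.1.** For $1\le q\le n$, take $\Omega=R^n$ and the constraints

$$x_1^2\le0,\qquad x_{j+1}^2-x_j\le0\quad(1\le j<q),\qquad x_q\le0 .$$

Here $\dim S=n-q$. A combination that is nonnegative on $\{x_1=\dots=x_{i-1}=0\}$ has zero linear part there. So it involves only the first $i$ constraints. Every choice of multipliers therefore needs $q+1=n+1-\dim S$ steps, and the bound is sharp.

**Example 3.2.** In the variables $u_j,v_j$, $1\le j\le q$, with $u_0=0$, let

$$f^{2j-1}=(\max\{0,u_j^2-v_j\})^2-u_{j-1},\qquad f^{2j}=v_j .$$

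System (4) at the origin gives $E_i=\{1,\dots,i\}$. Step $2j-1$ imposes $v_j\ge u_j^2$, and step $2j$ imposes $u_j=v_j=0$. Thus half of the steps leave the dimension unchanged.

**Remark 3.1.** Some rule for choosing multipliers is needed even in Ref. 1. For the constraints $x_j\le0$, $-x_j\le0$, $2x_j\le0$, $1\le j\le n$, arbitrary choices can take $2n$ steps. Also, niceness cannot simply be omitted. If $\Omega$ is a single point and $-g(\bar x)$ lies in the relative interior of a face that is not exposed, one step cannot reach that face.

## 4. Testing Directions of Constancy

We return to (P) and count evaluations instead of steps. Translate the starting point $\bar x$ to the origin. Let $0<\gamma\le1$ be given, put

$$r=\gamma/(500n),$$

and assume the following.

**(H1)** The functions $f^k$, $k\in\mathcal P^=$, are faithfully convex. All subgradients of all constraints at points of $B_3$ have norm at most $1$.

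**(H2)** For each $k\notin\mathcal P^=$, there is $x\in S\cap B_1$ with $f^k(x)\le-\gamma$.

**(H3)** There is a point $s\in S$, not assumed known, with $\|s\|\le r$.

Under the hypotheses of Ref. 1, these conditions hold for all small $\gamma$ after the constraints are scaled.

An *evaluation* at $z$, with error bound $\nu\ge0$, returns for each $k$ a number $v_k$ and a vector $\phi_k$ such that

$$|v_k-f^k(z)|\le\nu,\qquad \operatorname{dist}(\phi_k,\partial f^k(z))\le\nu .$$

For $z\in B_3$, projecting $\phi_k$ onto $B_1$ does not increase its error. So we assume $\|\phi_k\|\le1$.

To specify the tolerated error, let

$$\sigma=\inf\Big\{\max_{k\in E}\max_{0\le\alpha\le1}|f^k(\alpha z)-f^k(0)|:\ \varnothing\ne E\subset\mathcal P^=,\ z\in B_2,\ \operatorname{dist}(z,D_E)\ge r\Big\},$$

with $\inf\varnothing=\infty$. Faithful convexity and compactness give $\sigma>0$. Set

$$N=\begin{cases}n+1,&\nu=0,\\ 1+\lfloor n\log_2(1+\nu^{-2})\rfloor,&\nu>0,\end{cases}\qquad\tau=\nu\sqrt{8N}.$$

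**(H4)** We have $\nu\le r/5$ and $\tau+2\nu<\sigma$.

This condition holds for $\nu=0$ and for all sufficiently small $\nu>0$.

We evaluate once at $0$. We keep a list $\Phi$ of vectors, initially empty, and the convex set

$$Z=\Big\{z\in B_2:\sum_{\phi\in\Phi}(\phi\cdot z)^2\le4N\nu^2\Big\}.$$

To *test* a point $z\in Z$ against an index set $E$, take the vectors $\phi_k$, $k\in E$, returned at $0$ and at $z$. The test *passes* if all of them satisfy $|\phi_k\cdot z|\le\tau$. Otherwise it *fails*, and one violating vector is appended to $\Phi$.

**Lemma 4.1.** Assume (H1) and (H4). In any sequence of tests against subsets of $\mathcal P^=$, the following hold.

(a) Fewer than $N$ tests fail, and $D\cap B_2\subset Z$ throughout.

(b) If $z$ passes against $E$, then $\operatorname{dist}(z,D_E)<r$. If also $\nu=0$, then $z\in D_E$.

**Proof.** (a) If $\nu=0$, each appended vector is linearly independent of its predecessors. So there are at most $n$ failures.

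If $\nu>0$, we use a standard determinant argument. Let

$$H=N\nu^2I+\sum_{\phi\in\Phi}\phi\phi^t .$$

For $z\in Z$, we have $z^tHz\le8N\nu^2=\tau^2$. At a failure,

$$\tau^2<(\phi\cdot z)^2\le(\phi^tH^{-1}\phi)(z^tHz).$$

Hence $\phi^tH^{-1}\phi>1$, and appending $\phi$ at least doubles $\det H$. After $N$ failures, all eigenvalues of $H$ would be at most $N\nu^2+N$. This would give $2^N\le(1+\nu^{-2})^n$, contrary to the choice of $N$.

In both cases, each $\phi\in\Phi$ is within $\nu$ of $D^\perp$. So $|\phi\cdot d|\le2\nu$ for $d\in D\cap B_2$, and $d\in Z$.

(b) The case $E=\varnothing$ is trivial. For $k\in E$, the convex function $\alpha\mapsto f^k(\alpha z)$ has subgradients of absolute value at most $\tau+2\nu$ at both $0$ and $1$. Its difference quotients on $[0,1]$ lie between these subgradients. Thus

$$|f^k(\alpha z)-f^k(0)|\le\tau+2\nu<\sigma,\qquad0\le\alpha\le1,$$

and so $\operatorname{dist}(z,D_E)<r$. If $\nu=0$, each of these functions is constant on $[0,z]$, so $z\in D_E$. □

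## 5. Method of Reduction by Cutting Planes

The algorithm maintains a set $E$ of recognized equalities and a single polytope $Q$, which only shrinks.

**Algorithm II**

*Initialization.* Evaluate at $0$. Let $E$ and $\Phi$ be empty, and let $Q=[-2,2]^n$.

*Step 1.* Find an admissible pair $(y,M)$ for $Q$, and the point $z\in Z$ nearest to $y$. If $\|y-z\|>r$, add to $Q$ the cut

$$(y-z)\cdot(x-y)\le0\tag{5}$$

and repeat Step 1.

*Step 2.* Evaluate at $z$, and let $J=\{k\notin E:v_k\ge-3r\}$. If $\|M\phi_k\|\ge140r$ for some $k\in J$, add to $Q$ one such cut

$$\phi_k\cdot(x-y)\le7r\tag{6}$$

and return to Step 1.

*Step 3.* Replace $E$ by $E\cup J$. Test $z$ against $E$, using the evaluation just made. If the test fails, return to Step 1. Otherwise, set $\hat z=z$.

*Step 4.* Start with $U=\varnothing$. While $Z$ contains a unit vector $u$ orthogonal to $U$, test $u$ against $E$, and add it to $U$ if it passes. Then return $E$, $U$, and $\hat z$.

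**Theorem 5.1.** Under (H1)–(H4), Algorithm II stops after at most

$$N+n+1+6n\ln(1000n^{3/2}/\gamma)\tag{7}$$

evaluations. Its output has the following properties.

(a) $E=\mathcal P^=$ and $\operatorname{card}U=\dim S$.

(b) Every unit vector of $\operatorname{span}U$ is within $r\sqrt n$ of $D$. If $\nu=0$, then $U$ is an orthonormal basis of $D$.

(c) We have $f^k(\hat z)<-2r$ for $k\notin\mathcal P^=$, and $\operatorname{dist}(\hat z,S)<2r$. If $\nu=0$ and $0\in S$, then $\hat z\in S$.

**Proof.** Let $T=(S\cap B_1)-s$. Then $0\in T$. By Lemma 2.1, $T\subset D\cap B_{1+r}$. By (H1),

$$f^k(w)\le f^k(w+s)+r\le r,\qquad w\in T,\ k\in\mathcal P.\tag{8}$$

We first show by induction that, throughout the run,

$$E\subset\mathcal P^=,\qquad T+B_r\subset Q.\tag{9}$$

This holds initially. As long as it holds, Lemma 4.1 gives $T\subset Z$.

Consider a cut (5). For $w\in T$, the nearest-point property gives $(y-z)\cdot(w-z)\le0$. Hence, for $e\in B_r$,

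$$(y-z)\cdot(w+e-y)\le r\|y-z\|-\|y-z\|^2<0.$$

So this cut preserves (9).

Next, suppose that Step 2 is reached, so that $\|y-z\|\le r$. Let $k\in J$ and $w\in T$. Since $\|w-z\|\le4$ and $5\nu\le r$, the subgradient inequality gives

$$f^k(w)\ge v_k+\phi_k\cdot(w-z)-5\nu\ge\phi_k\cdot(w-y)-5r.\tag{10}$$

By (8) and (10), $\phi_k\cdot(w-y)\le6r$. So the cut (6) preserves (9).

If Step 3 is reached, then $\|M\phi_k\|<140r$ for all $k\in J$. For such $k$ and every $w\in T\subset Q$, Lemma 2.2(a), (8), and (10) give

$$f^k(w+s)\ge-140(n+2)r-6r\ge-426nr>-\gamma .$$

Thus $f^k>-\gamma$ on $S\cap B_1$, and (H2) forces $k\in\mathcal P^=$. This proves (9).

We now count. By Lemma 2.2(b), every cut multiplies the volume of $Q$ by at most $5/6$. The volume starts at $4^n$. By (9), it never falls below $\operatorname{vol}B_r\ge(2r/\sqrt n)^n$. The number of cuts is therefore at most

$$\frac{n\ln(2\sqrt n/r)}{\ln(6/5)}\le6n\ln(1000n^{3/2}/\gamma).$$

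Each evaluation after the first leads to a cut, a failed test, or a passed test. There are at most $N-1$ failures. There is one passed test in Step 3, and there are at most $n$ in Step 4. This proves termination and (7).

When Step 3 passes, every $k\notin E$ satisfies

$$f^k(\hat z)<-3r+\nu<-2r.$$

By Lemma 4.1(b), there is $d\in D_E$ with $\|d-\hat z\|<r$. The point $s+d$ lies in $B_3$, at distance less than $2r$ from $\hat z$. Hence

$$f^k(s+d)<0\quad(k\notin E),\qquad f^k(s+d)=f^k(s)=0\quad(k\in E).$$

So $s+d\in S$ and $E=\mathcal P^=$. If $\nu=0$ and $0\in S$, we may take $s=0$ and $d=\hat z$. This proves (c) and the first part of (a).

At the end of Step 4, no unit vector of $D$ is orthogonal to $U$, since $D\cap B_2\subset Z$. Thus $\dim D\le\operatorname{card}U$.

The vectors of $U$ are orthonormal, and each is within $r$ of $D$. So every unit vector of their span is within $r\sqrt n<1$ of $D$. Orthogonal projection onto $D$ is therefore injective on $\operatorname{span}U$, and $\operatorname{card}U\le\dim D$. Lemma 2.1 completes (a). If $\nu=0$, then $U\subset D$ by Lemma 4.1(b), which completes (b). □

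The reduced program can now be solved with exact feasibility.

**Corollary 5.1.** Assume (H1), (H2), $0\in S$, and $\nu=0$. Suppose that evaluations include $f^0$, and that its subgradients on $B_3$ have norm at most $1$. For $0<\epsilon\le1$, a point $x\in S$ with

$$f^0(x)\le\min_{S\cap B_3}f^0+\epsilon$$

can be found with $O(n\log(2n/(\gamma\epsilon)))$ evaluations.

**Proof.** Run Algorithm II. We have $S\subset D$, and we may assume $D\ne\{0\}$. The relative ball $(\hat z+B_r)\cap D$ lies in $S\cap B_3$. Contract it by the factor $\epsilon/6$ toward a minimizer of $f^0$ over $S\cap B_3$. This gives a relative ball $W$, of radius $\epsilon r/6$, whose points all meet the requirements.

Apply the center-of-gravity method in $D$, starting from a centered cube of side $6$. At a center outside $S\cap B_3$, cut with $B_3$ or a violated constraint. Such cuts keep $W$. At any other center, cut with a subgradient of $f^0$, or stop with an optimal point if that subgradient is orthogonal to $D$.

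After $O(n\log(n/(\epsilon r)))$ cuts, the volume is less than that of $W$. So an objective cut has removed some $w\in W$. The center used for that cut is feasible and has value at most $f^0(w)$. Return the best feasible center. □

**Remark 5.1.** The auxiliary computations use no evaluations. The polytope $Q$ is explicit, and $B_r\subset Q\subset[-2,2]^n$. An admissible pair can therefore be computed by sampling, with high probability and polynomially many operations (Ref. 19). Projection onto $Z$ is an explicit convex problem, and it is linear algebra when $\nu=0$. The search in Step 4 is an eigenvalue problem.

**Remark 5.2.** Suppose that (H1) holds, $0\in S$, and $\nu=0$, but that $\gamma$ is too large for (H2). The argument for the cuts, with $T=\{0\}$ and $s=0$, still gives $B_r\subset Q$. At most $n$ tests fail, so (7) remains valid. A passed test gives $f^k(\hat z)=f^k(0)$ for $k\in E$. Hence $\hat z\in S$ and $E\supset\mathcal P^=$.

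If no slack bound is known, one can run the algorithm with $\gamma=2^{-2^j}/n$, $j=0,1,\dots$. Every run returns a feasible point. After $O(n\log(2n/\gamma^*))$ evaluations in total, all outputs are correct, where $\gamma^*$ is the largest value allowed in (H2). This procedure does not detect when that moment has come.

**Example 5.1.** Divide the constraints of Example 3.1 by $7$, so that (H1) holds. If $\operatorname{dist}(z,D_E)\ge r$, then some variable occurring in some $f^k$, $k\in E$, satisfies $|z_j|\ge r/\sqrt n$. Hence $f^k(\alpha z)=a\alpha^2+b\alpha$, with $\max\{|a|,|b|\}\ge r^2/(7n)$. Evaluating at $\alpha=1/2$ and $\alpha=1$ gives

$$\sigma\ge r^2/(42n).$$

So errors of inverse polynomial size in $n/\gamma$ are tolerated, although $q+1$ reduction steps are needed. In contrast, relaxing the right-hand sides in Example 3.1 to $\epsilon$ admits points at distance at least $\epsilon^{2^{-q}}$ from $S$.

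## 6. Lower Bounds

In this section, evaluations are exact, and an algorithm must succeed whichever valid subgradients are returned.

On $R^2$, define

$$\omega(a,b)=\max\{-a,-b\},\qquad W_+(a,b)=\tfrac19(a-2b,\,b),\qquad W_-(a,b)=\tfrac19(a,\,b-2a).$$

For a word $\theta\in\{+,-\}^j$, let

$$G_\theta(p)=\max_{0\le i\le j}\omega(W_{\theta_i}\cdots W_{\theta_1}p).$$

This is a maximum of linear functions of norm at most $1$. Extending the word can only increase it.

**Lemma 6.1.** (a) For every word $\theta$ and every $p$, there is a sign $e$ such that $G_{\theta'}(p)\le G_{\theta e}(p)$ for all extensions $\theta'$ of $\theta$. Moreover, $G_{\theta e}(p)\ge0$, with strict inequality if $p\ne0$.

(b) If $\theta$ has length $\ell$, there is a positive vector $p_\theta$ with $\|p_\theta\|_\infty=1$ and $G_\theta(p_\theta)\le-27^{-\ell}$.

**Proof.** (a) Let $\theta$ have length $j$. Put $(a,b)=W_{\theta_j}\cdots W_{\theta_1}p$ and $\rho=\max\{|a|,|b|\}$. The maps are invertible, so $\rho>0$ if $p\neq0$. By symmetry, assume $a\le b$, and take $e=+$. Then $\rho=\max\{-a,b\}$, and

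$$G_{\theta e}(p)\ge v:=\max\{-a,(2b-a)/9\}\ge\rho/9 .$$

The possible terms at level $j+1$ are $(2b-a)/9$, $-b/9$, $-a/9$, and $(2a-b)/9$. All are at most $v$. Both maps have $\infty$-norm $1/3$, so all later terms are at most $\rho/9\le v$.

(b) The matrices $(9W_\pm)^{-1}$ dominate the identity entrywise and have row sums at most $3$. Hence

$$p=(9W_{\theta_1})^{-1}\cdots(9W_{\theta_\ell})^{-1}(1,1)$$

is positive and satisfies $\|p\|_\infty\le3^\ell$ and $G_\theta(p)\le-9^{-\ell}$. Normalize $p$. □

**Theorem 6.1.** Let $n\ge2$ and $\ell\ge1$ be integers, and let $0<\gamma\le\gamma_\ell:=27^{-\ell}/(4\sqrt n)$. Consider programs with one strictly convex constraint that satisfy (H1), (H2), and $0\in S$. Any randomized algorithm that decides whether $\mathcal P^==\varnothing$, with success probability at least $2/3$ on each such program, needs at least $\lfloor n/2\rfloor\ell/6$ evaluations in the worst case.

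**Proof.** Let $q=\lfloor n/2\rfloor$. Choose independent uniform words $\theta^1,\dots,\theta^q$ of length $\ell$, and put

$$G(x)=\max_{i\le q}G_{\theta^i}(x_{2i-1},x_{2i}),$$

$$f=\tfrac12G+\gamma_\ell\|x\|^2,\qquad\tilde f=\tfrac12\max\{G,0\}+\gamma_\ell\|x\|^2 .$$

Both functions are strictly convex, vanish at $0$, and satisfy (H1). By Lemma 6.1(b), $G\le-4\gamma_\ell$ somewhere in $B_1$. Thus the constraint $f\le0$ satisfies (H2), with $\mathcal P^==\varnothing$. For $\tilde f\le0$, we have $S=\{0\}$ and $\mathcal P^==\{1\}$.

We answer queries while revealing prefixes of the words. At a query $x$, consider a block with coordinates $p$ and revealed prefix $\theta$. If the word is incomplete, define its *cap* as $G_{\theta e}(p)$, with $e$ from Lemma 6.1(a). Otherwise, its cap is $G_\theta(p)$. Each cap bounds the true value of its block from above.

Select the first block with the largest cap. If its word is complete, stop. Otherwise, reveal its next sign. Stop if this sign is $e$; if it is not, recompute the caps and repeat.

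On stopping, the revealed function of the selected block is a minorant of $G$ and attains the largest cap at $x$. So one of its linear pieces, chosen by a fixed rule, supplies the value and a subgradient of $G$ at $x$. We use the same answer for $\max\{G,0\}$ when $G(x)\ge0$, and value and subgradient zero otherwise.

The answers depend only on the revealed signs. Each newly revealed sign therefore stops the loop with probability $1/2$. So $L$ queries reveal at most $2L$ signs in expectation.

As long as some word is incomplete, the largest cap is nonnegative, and the answers for $f$ and $\tilde f$ coincide. By Markov's inequality, the two runs, coupled to use the same random choices, differ with probability at most $2L/(q\ell)$. Success on both programs requires this probability to be at least $1/3$. Hence $L\ge q\ell/6$. □

For $\gamma\le1/(108n)$, take $\ell=\lfloor\log_{27}(1/(4\gamma\sqrt n))\rfloor$. The lower bound is then a constant multiple of $n\log(n/\gamma)$, which matches (7) for $\nu=0$.

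The next result shows that the two structural hypotheses of Theorem 5.1 are needed.

**Proposition 6.1.** Let $n=3$, $m=2$, and $\gamma=1/4$. In each of the following classes, no deterministic algorithm finds $\mathcal P^=$ with a bounded number of evaluations.

(a) Programs with $0\in S$ that satisfy (H1) and (H2), except for faithful convexity.

(b) Programs with $S\cap B_1\ne\varnothing$ that satisfy (H1), (H2), and $\max_kf^k(0)\le\delta$, where $\delta>0$ is any fixed number.

**Proof.** Suppose that $\ell\ge1$ evaluations suffice. For $x=(a,b,c)$ and a word $\theta$ of length $\ell$, put

$$\Gamma(x)=\max\{G_\theta(a,b),\ (|c|-a-b)/2\},\qquad f^2(x)=-c .$$

At each query, append to the current prefix the sign given by Lemma 6.1(a). This fixes the value and a subgradient of $\Gamma$ at the query, for every completion of the word. The value is positive unless the query is $0$.

After the run, complete $\theta$ arbitrarily, and set

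$$x^0=(p_\theta/2,\,0),\qquad x^1=(p_\theta/2,\,1/4).$$

Both points lie in $B_1$ and satisfy $\Gamma(x^j)\le-27^{-\ell}/2$.

(a) Answer for $f^1$ as if it were $\Gamma$. Afterwards, choose $0<\eta\le1$ such that $\eta\|x\|\le\Gamma(x)$ at every query. Both functions

$$f^1(x)=\max\{\Gamma(x),\ \eta\operatorname{dist}(x,[0,x^j])\},\qquad j=0,1,$$

are consistent with the answers. They give $S=[0,x^j]$.

(b) Fix $\eta=\min\{\delta,27^{-\ell}/8\}$ in advance, and answer as if $f^1$ were $\Gamma/2+\eta(1+\|x\|^2)$. Consider

$$f^1(x)=\max\{\Gamma(x)/2+\eta(1+\|x\|^2),\ \eta\|x-x^j\|^2/2\},\qquad j=0,1.$$

Both functions are strictly convex and satisfy (H1). They are consistent with the answers, because the first term dominates wherever $\Gamma\ge0$. They give $f^1(0)=\eta$ and $S=\{x^j\}$.

In either case, $\mathcal P^==\{1,2\}$ for $j=0$. For $j=1$, we have $\mathcal P^==\{1\}$ and $f^2(x^1)=-1/4$. Both programs belong to the class, and the algorithm errs on one of them. □

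## 7. Conclusions

Faithful convexity plays no role in the worst-case number of reduction steps. With maximal multipliers, the sharp bound $n+1-\dim S$ holds for all feasible systems of finite convex inequalities. It also holds for matrix-convex constraints, independently of the order of the matrices.

Faithful convexity does matter when the constraints are known only through evaluations. With it, a slack bound, and a point near $S$, the entire reduction of a normalized program takes $O(n\log(2n/\gamma))$ exact evaluations. For $\gamma\le1/(108n)$, this is of the same order as merely deciding Slater's condition for one constraint. The equality set and $\dim S$ are still recovered exactly under the errors allowed by (H4). We have not determined whether the factor $1/n$ in the required distance to $S$ is necessary.
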